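# Worst-Case Guarantees for Dynamic Programming Decomposition on Parallel Flights and Diffuse Networks with Logit Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu (2010) bound the optimal expected revenue of an airline network by allocating fares among the flight legs. They show that this bound is never looser than the deterministic linear program or the decomposition of Liu and van Ryzin (2008). In this paper, we strengthen that ordering to a strict separation of worst-case ratios for two classes of networks. We assume logit choice with disjoint consideration sets and no group reservations. Capacities are arbitrary and arrival probabilities may vary over time. If every itinerary uses one leg, then the bound is at most $5/3$ times the optimal expected revenue, and the factor tends to $4/3$ as the market share of each leg vanishes. The two earlier bounds can be off by a factor approaching 2 in both cases. If itineraries use up to $L$ legs, then the factor tends to $1/[1-L(L+1)^{-1-1/L}]$ as the market shares and the demand common to any two legs vanish. This factor is below the worst case of the earlier bounds on such networks for every $L$, and it is asymptotically tight as $L$ grows. Each guarantee comes with a polynomial-time policy.

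Keywords: Network revenue management; customer choice; decomposition; performance guarantees.

Upper bounds on the optimal expected revenue are the usual yardstick for control policies in network revenue management. Much of the literature ranks these bounds against one another. A ranking alone, however, does not tell us how far the best bound is from the optimum, or whether the effort of computing it buys anything on hard instances.

Kunnumkal and Topaloglu (2010) split each fare among the legs, solve a dynamic program for each leg, and optimize the split in an auxiliary problem. They call this method AP decomposition. Their main result is that its bound is at least as tight as the bound from the decomposition of Liu and van Ryzin (2008), called LvR decomposition. The latter is at least as tight as the deterministic linear program, by Zhang and Adelman (2009).

In this paper, we bound the ratio of the AP bound to the optimal expected revenue, under logit choice with disjoint consideration sets and without group reservations. We treat parallel flights, where each itinerary uses one leg. We also treat diffuse networks, where each leg has a small share of each market and any two legs have little demand in common. The table summarizes the results, with $L$ the largest number of legs in an itinerary.

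| Class of instances | AP ratio is at most | LvR ratio can approach |
|---|---|---|
| $L=1$ | $5/3$ | $2$ |
| $L=1$, limit of small shares | $4/3$ | $2$ |
| $L=2$, diffuse limit | $1.63$ | $2$ |
| $L\ge 2$, diffuse limit | $1/[1-L(L+1)^{-1-1/L}]$ | $1/[1-L^{-1/(L-1)}]$ |

Several papers refine the bounds obtained from single-leg problems. Meissner and Strauss (2012) use separable piecewise-linear value functions. Kunnumkal and Talluri (2019a) identify this approximation with a Lagrangian relaxation whose multipliers depend on the offered set. That bound is at most the AP bound, so our guarantees cover it too. Kunnumkal and Talluri (2019b) give compact linear programs that limit logit sales by the probability that a seat is available. Our linear program applies such constraints at each inventory level. Li, Wang and Zhang (2026) give a benchmark for a single stationary logit model whose additive error depends on the network but not on the horizon.

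A second line of work gives ratios that hold for all capacities. The best published guarantee that we know for our model is $1/(1+L)$; see Gallego et al. (2015a) for $L=1$, and Ma et al. (2020) and Ma, MacRury and Zhang (2024) for networks. It already holds against the deterministic linear program, so it does not distinguish among the bounds. Ma, MacRury and Nuti (2024) obtain $0.382$ against the linear program for independent two-leg requests with vanishing probabilities.

The closest work in technique concerns online matching, where the seller assigns the resource. Papadimitriou et al. (2021) exceed one half of the optimal online revenue, and Braverman, Derakhshan and Molina Lovett (2022) and Braverman et al. (2025) reach $1-1/e$ and $0.678$. From the last two papers we take the idea of discarding unsold capacity to keep the resources negatively dependent. Braverman et al. (2025) also use rescaling and variance estimates. Our use of quantiles of past consumption follows Alaei (2014). The additional difficulty under logit choice is that an itinerary sells at a given rate only if enough no-purchase probability is left.

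Our contributions, all under the assumptions above, are as follows. 1) For parallel flights, we give a policy that earns $3/5$ of the AP bound, and one whose guarantee tends to $3/4$ as market shares vanish. 2) For diffuse networks, we obtain the limiting guarantee $1-L(L+1)^{-1-1/L}$, which is of order $(\ln L)/L$ rather than $1/L$. 3) We show that LvR decomposition and the deterministic linear program admit none of these constants. 4) We show that the network guarantee is asymptotically tight in $L$, and that the factor 2 cannot be improved for general substitutable choice models.

Section 1 describes the model and the bounds. Section 2 relaxes the auxiliary problem to a compact linear program. Section 3 constructs the capacity control used by our policies. Section 4 proves the main results, Propositions 5, 6 and 7. Section 5 concludes.

# 1 Problem Formulation

Let $\mathcal L$ be the set of legs and $\mathcal J$ the set of itineraries. Leg $i$ has $c_i\ge1$ seats. Itinerary $j$ has fare $r_j\ge0$ and uses one seat on each leg in a nonempty set $\mathcal L_j$, where $|\mathcal L_j|\le L$. We write $\mathcal A_i$ for the set of itineraries that use leg $i$.

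The itineraries are partitioned into sets $\mathcal J_g$, one for each customer type $g$, and we let $\mathcal J_{ig}=\mathcal A_i\cap\mathcal J_g$. In each period $t=1,\dots,\tau$, independently of other periods, at most one customer arrives. The probability of a type $g$ arrival is $\lambda_{gt}$, and we write $\lambda_{jt}=\lambda_{gt}$ for $j\in\mathcal J_g$. When offered the set $S$, this customer buys $j\in S\cap\mathcal J_g$ with probability
$$\frac{w_j}{1+\sum_{j'\in S\cap\mathcal J_g}w_{j'}},$$
where the weights $w_j$ are positive. An itinerary may be offered only if all of its legs have a seat left. The optimal total expected revenue is $V$.

We consider three upper bounds on $V$.

* $Z_{LP}$ is the largest expected revenue from a distribution of offered sets in each period, when the capacities need only hold in expectation. Let $\hat\pi_i\ge0$ be optimal dual values of the capacity constraints.
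* $Z_{LvR}=\min_i\{\vartheta_i+\sum_{l\ne i}\hat\pi_lc_l\}$. Here $\vartheta_i$ is the optimal value when only the capacity of leg $i$ is enforced and itinerary $j$ earns $r_j-\sum_{l\in\mathcal L_j\setminus\{i\}}\hat\pi_l$.
* $Z_{AP}$ is the minimum of $\sum_iv_i(\alpha,\beta)$ subject to $\sum_i\alpha_{ijt}=r_j$ and $\sum_i\beta_{ijt}=0$. Here $v_i(\alpha,\beta)$ is the optimal value when only the capacity of leg $i$ is enforced, selling $j$ in period $t$ earns $\alpha_{ijt}$, and offering it earns $\beta_{ijt}$.

Proposition 2 of Kunnumkal and Topaloglu (2010), whose proof does not use stationarity, states that
$$V\le Z_{AP}\le Z_{LvR}\le Z_{LP}.\tag{1}$$

Two parameters describe our classes of instances. With $W_{ig}=\sum_{j\in\mathcal J_{ig}}w_j$, the largest *market share* that a leg can have is
$$\rho=\max_{i,g}\frac{W_{ig}}{1+W_{ig}}<1.$$
To measure the overlap between legs, we define
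$$\nu_{it}=\sum_{j\in\mathcal A_i}\lambda_{jt}w_j,\qquad \nu_{ilt}=\sum_{j\in\mathcal A_i\cap\mathcal A_l}\lambda_{jt}w_j,\qquad \delta_{it}=\max_{l\ne i}\{\nu_{ilt}+\nu_{it}\nu_{lt}\},$$
where an empty maximum is zero. An instance is *$\varepsilon$-diffuse* if $\rho\le\varepsilon$ and $\sum_t\delta_{it}\le\varepsilon c_i$ for every leg $i$. Legs with a single seat are allowed.

# 2 Relaxing the Auxiliary Optimization Problem

We use the sales description of the logit model in Gallego et al. (2015b). Nonnegative numbers $\{s_j:j\in\mathcal J_g\}$ are the purchase probabilities of type $g$ under some random offered set if and only if
$$s_j\le w_j\Big(1-\sum_{j'\in\mathcal J_g}s_{j'}\Big)\qquad\forall\,j\in\mathcal J_g.\tag{2}$$
Necessity holds for each offered set, and hence for mixtures. For sufficiency, let $s_0=1-\sum_js_j$ and $S(u)=\{j:s_j/w_j>u\}$. Draw $u\in[0,s_0)$ with density $1+\sum_{j\in S(u)}w_j$ and offer $S(u)$. Then $j$ sells with probability $s_j$, and it is never offered if $s_j=0$.

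In the linear program below, $y_{ikt}$ represents the probability that $k\in\{0,\dots,c_i\}$ seats of leg $i$ are sold before period $t$. The variable $q_{jt}$ represents the purchase probability of $j$ given an arrival of its type, and $q_{ijkt}$ is the part of it that occurs in state $k$ of leg $i$.
$$\begin{aligned}
Z=\max\ \ &\sum_t\sum_j\lambda_{jt}r_jq_{jt}&&&&(3)\\
\text{subject to}\ \ &q_{jt}\le w_j\Big(1-\sum_{j'\in\mathcal J_g}q_{j't}\Big)&&\forall\,g,\ j\in\mathcal J_g,\ t&&(4)\\
&\sum_kq_{ijkt}=q_{jt}&&\forall\,i,\ j\in\mathcal A_i,\ t&&(5)\\
&q_{ijkt}\le w_jy_{ikt},\quad\sum_{j'\in\mathcal J_{ig}}q_{ij'kt}\le\rho\,y_{ikt}&&\forall\,i,\ g,\ j\in\mathcal J_{ig},\ k,\ t&&(6)\\
&y_{ik,t+1}=y_{ikt}+\sum_{j\in\mathcal A_i}\lambda_{jt}(q_{ij,k-1,t}-q_{ijkt})&&\forall\,i,\ k,\ t.&&(7)
\end{aligned}$$
All variables are nonnegative, $y_{ik1}=\mathbf 1(k=0)$, and $q_{ijkt}=0$ for $k\in\{-1,c_i\}$. Since only states $k\le\tau$ matter, the program has polynomial size.

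**Proposition 1** *We have $Z_{AP}\le Z$.*

**Proof** Let $K_i$ be the polytope of expected sales vectors, indexed by $(j,t)$, of the randomized policies for the single-leg problem of leg $i$. Consider maximizing $\sum_{j,t}r_jx_{jt}$ subject to $x^i=x$ and $x^i\in K_i$ for all $i$. This linear program is feasible and bounded. Dualizing the constraints $x^i=x$ shows that its value is the minimum of $\sum_iv_i(\alpha,0)$ over all allocations $\alpha$, which is at least $Z_{AP}$.

Take an optimal $x$ and, for each leg, a policy that attains it. Let $y_{ikt}$ be the state probabilities of the policy of leg $i$. If $\lambda_{jt}>0$, set $q_{jt}=x_{jt}/\lambda_{jt}$, and let $\lambda_{jt}q_{ijkt}$ be the probability that this policy is in state $k$ and sells $j$ in period $t$. If $\lambda_{jt}=0$, set these variables to zero.

Constraints (5) and (7) are immediate, and (4) follows from (2). Under any offered set, a type $g$ customer buys $j$ with probability at most $w_j$ and buys from $\mathcal J_{ig}$ with probability at most $\rho$. This gives (6). □

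# 3 Constructing a Control Policy

We fix an optimal solution to (3)-(7) and a scale $\theta\in(0,1)$. An itinerary with $q_{jt}=0$ is not offered in period $t$, and we omit it from all sums for that period.

## 3.1 Selling Windows

The next proposition writes $q_{jt}$ as a rate $b_{ijt}$ applied on a set of states of probability $p_{ijt}$. We let $m_{ikt}=\sum_{k'<k}y_{ik't}$.

**Proposition 2** *There are numbers $p_{ijt}$ with $q_{jt}/w_j\le p_{ijt}\le1-y_{ic_it}$ such that $b_{ijt}=q_{jt}/p_{ijt}$ satisfies, for all $i,g,k,t$,*
$$\sum_{j\in\mathcal J_{ig}}b_{ijt}\le\rho,\qquad\sum_{j\in\mathcal J_{ig}}b_{ijt}(p_{ijt}-m_{ikt})^+\le\sum_{j\in\mathcal J_{ig}}\sum_{k'\ge k}q_{ijk't}.\tag{8}$$

**Proof** We fix $i,g,t$, drop these indices, and sum over $j\in\mathcal J_{ig}$. If $\sum_jw_j\le\rho$, let $p^*=0$. Otherwise, choose $p^*>0$ with $\sum_j\min\{w_j,q_j/p^*\}=\rho$. Set $p_j=\max\{q_j/w_j,p^*\}$. Then $\sum_jb_j\le\rho$, with equality if $p^*>0$. We claim that
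$$\sum_j\sum_{k'<k}q_{jk'}\le\sum_jb_j\min\{p_j,m_k\}.$$
If $m_k<p^*$, then the right side is $\rho m_k$ and the claim follows from (6). If $m_k\ge p^*$, then the $j$th term on the right is $q_j$ or $w_jm_k$, and the claim follows term by term from (5) and (6).

Subtracting the claim from $\sum_jq_j=\sum_jb_jp_j$ gives (8). At $k=c_i$, the right side of the second inequality in (8) is zero, so $p_j\le m_{c_i}=1-y_{c_i}$. □

Our policies choose *windows* $\omega_{ijt}\in[\theta p_{ijt},\,1-\theta+\theta p_{ijt}]$. For $u\in[0,1]$, we define
$$h_{it}(u)=\sum_{j\in\mathcal A_i}\lambda_{jt}\frac{\theta q_{jt}}{\omega_{ijt}}\mathbf 1(u\le\omega_{ijt}).\tag{9}$$
Since $\theta q_{jt}/\omega_{ijt}\le b_{ijt}\le w_j$, we have $h_{it}(u)\le\min\{\rho,\nu_{it}\}$.

## 3.2 Seat Counters

Leg $i$ keeps a *counter* $N_{it}$ of seats sold or discarded, starting from $N_{i1}=0$. In period $t$, we draw an independent uniform variable $\xi_{it}$ on $(0,1)$. When $N_{it}=k$, the *rank* of the leg is
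$$U_{it}=\mathbb P(N_{it}<k)+\xi_{it}\,\mathbb P(N_{it}=k),$$
so that $U_{it}$ is uniform on $(0,1)$. Given the history and all current ranks, the counter advances by one with probability $h_{it}(U_{it})$ and otherwise stays unchanged. The distribution of each counter can therefore be computed in advance by a forward recursion.

The next proposition shows that a leg whose rank lies in a window still has room on its counter.

**Proposition 3** *With probability one, $U_{it}\le\omega_{ijt}$ implies $N_{it}<c_i$.*

**Proof** We drop the index $i$ and define
$$F_{kt}=\sum_{k'}(k'-k)^+y_{k't},\qquad G_{kt}=\mathbb E(N_t-k)^+.$$
We show by induction over the periods that $G_{kt}\le\theta F_{kt}$ for $0\le k<c$. Both sides vanish at $t=1$. By (7),
$$F_{k,t+1}=F_{kt}+\sum_j\lambda_{jt}\sum_{k'\ge k}q_{jk't}.$$
For $k=0$, both $G_{0t}$ and $\theta F_{0t}$ increase by $\theta\sum_j\lambda_{jt}q_{jt}$. For $k\ge1$, we have $\mathbb P(N_t<k)=1-G_{k-1,t}+G_{kt}$. Hence
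$$G_{k,t+1}=G_{kt}+\sum_j\lambda_{jt}\frac{\theta q_{jt}}{\omega_{jt}}\big(\omega_{jt}-\mathbb P(N_t<k)\big)^+\le\Phi(G_{k-1,t},G_{kt}),$$
where
$$\Phi(A,B)=B+\sum_j\lambda_{jt}b_{jt}\big(A-B-\theta(1-p_{jt})\big)^+.$$
Since $\sum_j\lambda_{jt}b_{jt}\le1$, the function $\Phi$ is nondecreasing in both arguments. Using $F_{k-1,t}-F_{kt}=1-m_{kt}$ and (8), we obtain
$$G_{k,t+1}\le\Phi(\theta F_{k-1,t},\theta F_{kt})=\theta F_{kt}+\theta\sum_j\lambda_{jt}b_{jt}(p_{jt}-m_{kt})^+\le\theta F_{k,t+1}.$$
This completes the induction. It follows that
$$\mathbb P(N_t\ge c)\le G_{c-1,t}\le\theta y_{ct}\le\theta(1-p_{jt})\le1-\omega_{jt}.$$
Thus $N_t\ge c$ implies $U_t>\mathbb P(N_t<c)\ge\omega_{jt}$ almost surely. □

It remains to connect the counters to the actual sales. After observing the ranks, a policy selects purchase probabilities $s_j$ that satisfy (2), with $s_j=0$ unless $U_{it}\le\omega_{ijt}$ for all $i\in\mathcal L_j$. It samples an offered set as in Section 2. Leg $i$ then sells a seat with probability
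$$\sigma_i=\sum_{j\in\mathcal A_i}\lambda_{jt}s_j\le\min\{\rho,\nu_{it}\}.$$
Writing $h_i=h_{it}(U_{it})$, we update the counter as follows.

* If $\sigma_i\le h_i$, we toss an independent coin with success probability $(h_i-\sigma_i)/(1-\sigma_i)\le h_i$. The counter advances if the leg sells a seat or the coin succeeds.
* If $\sigma_i>h_i$, the counter advances only after a sale, and then with probability $h_i/\sigma_i$. A sale that is not counted *retires* the leg, which means that no itinerary using it is offered again.

In both cases, the counter advances with probability $h_i$. It keeps running after retirement. Before retirement, the sales on the leg do not exceed the counter, so the policy is feasible by Proposition 3.

# 4 Comparing the Upper Bounds

## 4.1 Parallel Flight Legs

A function $\Psi$ is supermodular if $\Psi(x\vee x')+\Psi(x\wedge x')\ge\Psi(x)+\Psi(x')$. This property is preserved by mixtures. It is also preserved by applying monotone maps to the coordinates, provided that all of them have the same direction.

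**Proposition 4** *Suppose that $L=1$ and that the policy always has $\sigma_i\le h_i$. For every bounded measurable supermodular $\Psi$, we have $\mathbb E\Psi(U_t)\le\mathbb E\Psi(\tilde U)$, where $U_t$ is the vector of ranks and $\tilde U$ has independent uniform components.*

**Proof** Let $\tilde N_t$ have independent components with the same marginals as the vector of counters $N_t$. We show by induction that $\mathbb E\Psi(N_t)\le\mathbb E\Psi(\tilde N_t)$ for all bounded supermodular $\Psi$. The case $t=1$ is trivial.

Condition on the history and the ranks in period $t$. The increment of $N_t$ is $Y\vee B$, where $Y$ indicates the leg that sells and $B$ records the coins. The vector $Y$ has at most one nonzero component. A supermodular function $f$ on $\{0,1\}^{\mathcal L}$ satisfies
$$f(y)\ge f(0)+\sum_iy_i[f(e_i)-f(0)],$$
with equality when $y$ is zero or a unit vector $e_i$. Apply this to $f(y)=\Psi(N_t+(y\vee B))$. It shows that making the components of $Y$ independent can only raise the expectation.

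After this replacement and averaging over the $\xi_{it}$, the increments are independent given the history. Their means $\bar h_i(N_{it})$ depend only on their own counters. Thus $\mathbb E\Psi(N_{t+1})\le\mathbb E\Psi'(N_t)$, where
$$\Psi'(n)=\mathbb E\,\Psi\big((n_i+\mathbf 1(\zeta_i\le\bar h_i(n_i)))_{i\in\mathcal L}\big)$$
and the $\zeta_i$ are independent and uniform. Each coordinate map adds zero or one, so it is nondecreasing on the integers. Hence $\Psi'$ is supermodular, and
$$\mathbb E\Psi'(N_t)\le\mathbb E\Psi'(\tilde N_t)=\mathbb E\Psi(\tilde N_{t+1}).$$
The result follows because $U_{it}$ is nondecreasing in $N_{it}$ for fixed $\xi_{it}$. □

We now prove the guarantees for parallel flights. The policy reserves some no-purchase probability and scales all sales down proportionally when the open itineraries ask for too much.

**Proposition 5** *If $L=1$, then a polynomial-time policy has expected revenue at least*
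$$\max\Big\{\frac35,\ \frac34\Big(1-\frac{\rho+\sqrt{\rho^2+3\rho}}8\Big)\Big\}\,Z.$$
*In particular, $V\le Z_{AP}\le\min\{Z_{LvR},\tfrac53V\}$.*

**Proof** We fix a period and a type $g$, and drop the indices that are not needed. We use the widest windows $\omega_j=1-\theta+\theta p_j$. For $j\in\mathcal J_{ig}$, define
$$d_j=\frac{\theta q_j}{\omega_j},\qquad D_j=d_j\mathbf 1(U_i\le\omega_j).$$
With sums over $\mathcal J_g$, let
$$q_0=1-\sum_jq_j,\qquad z=\frac{\theta q_0}{1-\theta+\theta q_0},\qquad T=z+\sum_jD_j.$$
The policy uses $s_j=D_j/\max\{1,T\}$.

*Feasibility.* Let $u=q_j/w_j$. By (4) and Proposition 2, we have $u\le\min\{q_0,p_j\}$, and so
$$\frac{d_j}{w_j}\le\frac{\theta u}{1-\theta+\theta u}\le z.$$
Therefore $s_j/w_j+\sum_{j'}s_{j'}\le T/\max\{1,T\}\le1$, which is (2). Since $s_j\le D_j$, we also have $\sigma_i\le h_i$.

*Reduction to independent legs.* Let $R_l=\sum_{j\in\mathcal J_{lg}}D_j$, $\bar R_l=\sum_{j\in\mathcal J_{lg}}d_j$ and $\mu_l=\mathbb ER_l$. Then $\mu=\sum_l\mu_l=\theta(1-q_0)$. Let $\varphi$ be nonnegative, nondecreasing and convex, with $\varphi(x)\ge1-1/x$ for $x\ge1$. For $j\in\mathcal J_{ig}$,
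$$s_j\ge D_j-D_j\,\varphi\Big(z+\bar R_i+\sum_{l\ne i}R_l\Big).$$
The last product is supermodular in $D_j$ and $\{R_l:l\ne i\}$. These are nonincreasing functions of the ranks of distinct legs. Proposition 4 gives
$$\mathbb Es_j\ge\theta q_j\,[1-\mathbb E\varphi(\tilde T)],\tag{10}$$
where $\tilde T$ is $z+\bar R_i+\sum_{l\ne i}R_l$ evaluated at independent ranks.

*Moments of $\tilde T$.* On $[1-\theta,1]$, define
$$f(x)=\frac{(x-1+\theta)(1-x)}x=2-\theta-x-\frac{1-\theta}x.$$
This function is concave, vanishes at $1-\theta$, and has maximum $\kappa=(1-\sqrt{1-\theta})^2$. Direct substitution gives
$$z+\mu=\theta+f(1-\mu),\qquad \bar R_l-\mu_l=\sum_{j\in\mathcal J_{lg}}b_jf(\omega_j).$$
The weights $b_j$ in this sum total at most $\rho$, so the sum is at most $\rho\kappa$. By Jensen's inequality, with the remaining weight placed at $1-\theta$, it is also at most $f(1-\theta+\mu_l)$. Moreover, $\operatorname{Var}R_l\le\mu_l(\bar R_l-\mu_l)$ because $0\le R_l\le\bar R_l$. Consequently,
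$$\mathbb E\tilde T\le\theta+f(1-\mu)+\min\{\rho\kappa,\,f(1-\theta+\mu_i)\},\qquad\operatorname{Var}\tilde T\le\rho\kappa(\mu-\mu_i).\tag{11}$$
Since $\varphi$ is nondecreasing, we may shift $\tilde T$ upward to any upper bound on its mean when estimating $\mathbb E\varphi(\tilde T)$.

*The guarantee in terms of $\rho$.* Take $\theta=3/4$ and $\varphi(x)=(x-1)^+$. Then $\kappa=1/4$, and (11) gives mean at most $1+\rho/4$ and variance at most $3\rho/16$. The inequality $\mathbb EX^+\le(\mathbb EX+\sqrt{\mathbb EX^2})/2$ yields
$$\mathbb E\varphi(\tilde T)\le\frac{\rho+\sqrt{\rho^2+3\rho}}8.$$

*The guarantee $3/5$.* Take $\theta=2/3$, so that $\kappa<0.179$, and take $\varphi(x)=[(25x-18)^+]^2/864$. This function is admissible because
$$x(25x-18)^2-864(x-1)=(5x-6)^2(25x+24).$$
Let $a=1-3(\mu-\mu_i)\in[-1,1]$. The midpoint of $1-\mu$ and $1/3+\mu_i$ is $(3+a)/6$. By (11) and the concavity of $f$,
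$$\mathbb E\tilde T\le\frac23+2f\Big(\frac{3+a}6\Big)=1+\Delta,\qquad\Delta=\frac{a(1-a)}{3(3+a)}=\frac a9-\frac{4a^2}{9(3+a)}.$$
Hence $\mathbb E\varphi(\tilde T)\le\frac{625}{864}Q$, where
$$\begin{aligned}Q&=(0.28+\Delta)^2+\frac{0.179\,(1-a)}3\\&=0.0784+\frac{0.179}3+\Big(\frac{0.56}9-\frac{0.179}3\Big)a-\Big(2.24-\frac{(1-a)^2}{3+a}\Big)\frac{a^2}{9(3+a)}.\end{aligned}$$
If $a\le0$, then $(1-a)^2/(3+a)\le2$, so $Q\le0.13807$. If $a\ge0$, then $(1-a)^2/(3+a)\le1/3$, so
$$Q\le0.13807+0.0026\,a-0.05\,a^2\le0.13811.$$
In both cases $Q<0.13824=864/6250$. Thus $\mathbb E\varphi(\tilde T)\le1/10$, and (10) gives $\mathbb Es_j\ge\frac35q_j$.

We use the better of the two values of $\theta$, multiply (10) by $\lambda_{jt}r_j$, and sum over itineraries and periods. The last statement follows from (1) and Proposition 1. □

With stationary arrivals and $L=1$, the guarantee $1-1/e$ is already available against $Z_{LP}$; see Ma, Simchi-Levi and Zhao (2021). The constant $3/5$ is therefore a gain only for time-varying arrivals. The second guarantee exceeds $0.64$ when $\rho\le1/4$, so in that range it also improves on the stationary result.

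## 4.2 Diffuse Airline Networks

A connecting itinerary advances several counters at once, so Proposition 4 no longer applies. In a diffuse network, however, any small group of counters is nearly independent. We define
$$\gamma_L=1-\max_{0\le x\le1}\{x-x^{L+1}\}=1-L(L+1)^{-1-1/L}.$$

**Proposition 6** *For every $L\ge1$ and $\gamma<\gamma_L$, there is an $\varepsilon>0$, depending only on $L$ and $\gamma$, such that a polynomial-time policy earns at least $\gamma Z$ on every $\varepsilon$-diffuse instance. In particular, $V\ge\gamma Z_{AP}$ on these instances.*

**Proof** Let $\theta=\gamma_L$. Putting $x=1-\theta+\theta u$ in the definition of $\gamma_L$ gives
$$\theta u\le(1-\theta+\theta u)^{L+1}\qquad\forall\,u\in[0,1].\tag{12}$$
Fix $\eta\in(0,1-\theta)$ with $(1-\eta)^{L+1}\theta>\gamma$. We write $C$ for constants that depend only on $L$ and $\eta$, and we take $\varepsilon$ sufficiently small in terms of them. We drop the period index when convenient.

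*The policy.* Call leg $i$ large if $c_i\ge\varepsilon^{-1/4}$, and small otherwise. A large leg has no counter, has all windows equal to one, and is retired when it sells out. For such a leg, (9) is the constant $h_i=\theta\sum_{j\in\mathcal A_i}\lambda_jq_j$.

For a small leg, let $\omega_{ij}$ be the largest integer power of $1-\eta$ not exceeding $1-\theta+\theta p_{ij}$. On every leg,
$$\omega_{ij}\ge(1-\eta)(1-\theta+\theta p_{ij})\ge\theta p_{ij},$$
and the windows take at most $C$ distinct values. Set $I_{ij}=\mathbf 1(U_i\le\omega_{ij})/\omega_{ij}$ on small legs and $I_{ij}=1$ on large legs. Then $\mathbb EI_{ij}=1$ and $I_{ij}\le C$. Define
$$D_j=(1-\eta)^{L+1}\theta q_j\prod_{i\in\mathcal L_j}I_{ij},\qquad\mu_g=\theta\sum_{j\in\mathcal J_g}q_j.$$
We call type $g$ and leg $i$ *good* if, respectively,
$$\sum_{j\in\mathcal J_g}D_j\le\mu_g+\eta(1-\mu_g),\qquad\sum_{j\in\mathcal A_i}\lambda_jD_j\le h_i+\varepsilon^{-1/2}\delta_i.$$
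The policy sets $s_j=D_j$ if the type of $j$ is good and all legs of $j$ are good and not retired. Otherwise, it sets $s_j=0$.

To check (2), take $j\in\mathcal J_g$ and let $u=q_j/w_j$. We have $u\le p_{ij}$ for every $i\in\mathcal L_j$. By (12) and then (4),
$$\frac{D_j}{w_j}\le\frac{(1-\eta)\theta u}{(1-\theta+\theta u)^L}\le(1-\eta)(1-\theta+\theta u)\le(1-\eta)(1-\mu_g).$$
For a good type, the last expression is at most $1-\sum_{j'\in\mathcal J_g}D_{j'}$. So (2) holds.

*Near independence.* Fix a set $\mathcal I$ of at most $2L$ small legs. A counter advances only through a sale or a successful coin. Given the history and the ranks, counters $i\ne l$ therefore both advance with probability at most $\nu_{il}+3\nu_i\nu_l\le3\delta_i$. For independent increments with the same means, this probability is at most $\delta_i$.

These two distributions on $\{0,1\}^{\mathcal I}$ have equal marginals, and each puts mass at most $C\sum_{i\in\mathcal I}\delta_i$ on vectors with two or more ones. Their total variation distance is thus at most $C\sum_{i\in\mathcal I}\delta_i$. Couple the counters in $\mathcal I$ period by period with independent counters that use the same $\xi_{it}$. The coupling fails with probability at most
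$$C\sum_{i\in\mathcal I}\sum_t\delta_{it}\le C\varepsilon^{3/4}.$$
Now let $X$ and $X'$ each be a product of at most $L$ factors $I_{ij}$ on distinct legs. If the two products have no leg in common, then
$$|\mathbb EX-1|\le C\varepsilon^{3/4},\qquad|\mathbb E(X-1)(X'-1)|\le C\varepsilon^{3/4}.\tag{13}$$
If they have a leg in common, then the second expectation is still at most $C$ in absolute value.

*Types are usually good.* Let $Y=\theta\sum_{j\in\mathcal J_g}q_j\prod_{i\in\mathcal L_j}I_{ij}$, which is at least $\sum_{j\in\mathcal J_g}D_j$. By (5) and (6), $\sum_{j\in\mathcal J_{lg}}q_j\le\rho$ for each leg $l$. Expanding the square and separating the pairs of itineraries that share a leg, we obtain from (13) that
$$\mathbb E(Y-\mu_g)^2\le C\rho+C\varepsilon^{3/4}.$$
Since $\rho\le\varepsilon$ and $1-\mu_g\ge1-\theta$, type $g$ fails to be good with probability at most $C\varepsilon^{3/4}$.

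*Legs are usually good.* Partition $\mathcal A_i$ into at most $C$ classes according to the value of $\omega_{ij}$. Summing over one class, let
$$m=\theta\sum_j\lambda_jq_j,\qquad Y=\theta\sum_j\lambda_jq_j\prod_{l\in\mathcal L_j\setminus\{i\}}I_{lj}.$$
Classes with $m=0$ can be ignored. Since $\sum_{j\in\mathcal A_i\cap\mathcal A_l}\lambda_jq_j\le\delta_i$ for $l\ne i$, the same expansion gives $\mathbb E(Y-m)^2\le Cm\delta_i+C\varepsilon^{3/4}m^2$. Thus
$$\mathbb P\big(Y>(1+\eta)m+\varepsilon^{-1/4}\delta_i\big)\le\frac{Cm\delta_i+C\varepsilon^{3/4}m^2}{(\eta m+\varepsilon^{-1/4}\delta_i)^2}\le C\varepsilon^{1/4}.$$
Suppose that no class exceeds this threshold. Multiply each class bound by $(1-\eta)^{L+1}$ and by the common value of $I_{ij}$ in that class, and sum over the classes. This gives $\sum_{j\in\mathcal A_i}\lambda_jD_j\le h_i+C\varepsilon^{-1/4}\delta_i$, so the leg is good when $\varepsilon$ is small.

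*Legs are rarely retired.* The policy always has $\sigma_i\le h_i+\varepsilon^{-1/2}\delta_i$. A small leg is retired in a period with conditional probability $(\sigma_i-h_i)^+$. It is therefore ever retired with probability at most $\varepsilon^{1/2}c_i\le\varepsilon^{1/4}$.

For a large leg, (5) and (7) give $\sum_t\sum_{j\in\mathcal A_i}\lambda_{jt}q_{jt}\le c_i$. Its sales are stochastically dominated by a sum of independent Bernoulli variables with total mean at most $(\theta+\varepsilon^{1/2})c_i$. By Chebyshev's inequality, it sells out with probability at most $C/c_i\le C\varepsilon^{1/4}$.

These estimates show that $\mathbb P(s_j\ne D_j)\le C\varepsilon^{1/4}$. Since $D_j\le Cq_j$, (13) yields
$$\mathbb Es_j\ge\big[(1-\eta)^{L+1}\theta-C\varepsilon^{1/4}\big]q_j\ge\gamma q_j.$$
The result follows by summing the expected revenues and applying Proposition 1. □

## 4.3 Comparison of the Worst Cases

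Let $\Gamma_{AP}(L)$ be the limit, as $\varepsilon\downarrow0$, of the supremum of $Z_{AP}/V$ over the $\varepsilon$-diffuse instances with $V>0$ and at most $L$ legs per itinerary. We define $\Gamma_{LvR}(L)$ in the same way. By (1), a lower bound for LvR decomposition also applies to the deterministic linear program.

All examples below have one seat per leg. They rely on two observations.

First, suppose that for each leg $i$ there is a feasible solution to the deterministic linear program that never offers an itinerary in $\mathcal A_i$ and earns at least $R$. Using it in the single-leg problem of leg $i$, and recalling that $\hat\pi\ge0$, gives $Z_{LvR}\ge R$.

Second, fix a distribution of offered sets for each period. Call this plan *reproducible* if, for every $i$ and $t$, the probability of offering some itinerary in $\mathcal A_i$ is at most one minus the expected sales on leg $i$ before $t$. Each single-leg problem can then generate these same distributions, by offering sets that use its leg only when the seat is unsold. In the sum over legs, the allocations add up to the fares and the penalties cancel. Hence $Z_{AP}$ is at least the expected revenue of any reproducible plan.

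**Proposition 7** *We have $\Gamma_{LvR}(1)\ge2$, and $\Gamma_{LvR}(L)\ge1/[1-L^{-1/(L-1)}]$ for $L\ge2$. For every $L\ge1$,*
$$\Gamma_{AP}(L)\le\frac1{\gamma_L}<\Gamma_{LvR}(L).$$
*Furthermore, $\Gamma_{AP}(L)=(1+o(1))\,L/\ln L$ as $L\to\infty$.*

**Proof** For $L=1$, take $n$ legs, each with its own $K+1$ periods. In each of these periods, a customer considers one itinerary on that leg and buys it with probability $1/K$ if it is offered. The fare is $1$ in the first $K$ periods and $K$ in the last. This instance is $1/K$-diffuse and has $V=n$. The deterministic linear program earns $2-1/K$ per leg, so $Z_{LvR}\ge(n-1)(2-1/K)$. Letting $n$ and $K$ grow gives $\Gamma_{LvR}(1)\ge2$.

For $L\ge2$, take $n$ legs, with $n$ a multiple of $L$. For each set of $L$ legs, create a type with one itinerary on these legs, fare $1$ and purchase probability $1/K$. A uniformly random type arrives in each of $\Lambda Kn/L$ periods, where $\Lambda$ is a positive integer. Then $\sum_t\delta_{it}=O(1/n)$, so the instance is $1/K$-diffuse for large $n$.

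After $k$ sales, any policy makes a sale in a period with probability at most $(1-kL/n)^L/K$. Thus the convex function
$$H(k)=\sum_{k'<k}(1-k'L/n)^{-L}$$
of the number of sales increases by at most $1/K$ per period in expectation. Interpolating $H$ linearly, Jensen's inequality gives $H(V)\le\Lambda n/L$. Passing from the sum to an integral, we obtain
$$\limsup_{n\to\infty}\frac{LV}n\le1-[1+(L-1)\Lambda]^{-1/(L-1)}.\tag{14}$$

Take $\Lambda=1$. Offering every itinerary that avoids a given leg is feasible in expectation and earns $n/L-1$. Together with (14), this proves the bound on $\Gamma_{LvR}(L)$.

Proposition 6 gives $\Gamma_{AP}(L)\le1/\gamma_L$. The strict inequality holds for $L=1$ because $\gamma_1=3/4$. For $L\ge2$, it reduces to $L^{L/(L-1)}<(L+1)^{(L+1)/L}$, which holds because $x\ln x/(x-1)$ is increasing for $x>1$.

Finally, for general $\Lambda$, offer everything in period $t$ with probability $[1-L/(Kn)]^{t-1}$, and offer nothing otherwise. This plan is reproducible and earns at least $(1-e^{-\Lambda})n/L$. Taking $\Lambda=\lceil\ln L\rceil$ in (14) gives $\Gamma_{AP}(L)\ge(1-o(1))L/\ln L$. The matching upper bound follows from $\gamma_L=(1+o(1))(\ln L)/L$. □

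The instances used for $L\ge2$ are stationary, so that separation does not depend on time-varying arrivals. The last proposition limits further improvements for parallel flights. A choice model is called substitutable if enlarging the offered set never raises the purchase probability of an itinerary that was already offered.

**Proposition 8** *Let $L=1$.*

*(a) Under logit choice, the supremum of $Z_{AP}/V$ is at least $5/4$.*

*(b) Under logit choice, there are instances with arbitrarily small $\rho$ and $Z\ge\frac43V$. Hence the limit $3/4$ in Proposition 5 is best possible against $Z$.*

*(c) Over all substitutable choice models, the supremum of $Z_{AP}/V$ is at least $2$.*

**Proof** (a) Take three legs and three periods. The first customer considers one itinerary on each of legs 1 and 2, with fare $3$ and weight $K$. Each later customer considers one itinerary on leg 3, with fare $3$ and weight $K$, and one on each of legs 1 and 2, with fare $2K$ and weight $1/K$.

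As $K\to\infty$, a later period earns either $3$ by selling the seat on leg 3, or $2$ for each unsold seat on legs 1 and 2 without consuming it. Thus $V\to\max\{4+4,\ 3+2+3\}=8$. Now consider the plan that offers one of the first two itineraries at random in period 1. In each later period, it offers the itinerary on leg 3 with probability $1/2$ and the two expensive itineraries with probability $1/2-1/K$. This plan is reproducible, and its revenue tends to $10$.

(b) Take $n$ legs. Each leg first faces its own customers, who consider one itinerary with fare $1$ and a fixed small weight. There are enough of them to sell the seat with probability $2/3$. A final customer considers one itinerary on every leg, with fare $2n$ and weight $2/n$.

For large $n$, problem (3)-(7) can sell $2/3$ of each seat early and set $q_{j\tau}=2/(3n)$, so $Z\ge2n$. A policy that leaves a fraction $y$ of the seats for the final customer earns at most $n(1-y)+4ny/(1+2y)\le3n/2$.

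(c) This example is in the spirit of the gap for XOS valuations in Sun, Tang and Wang (2025). Take $n=K^4$ legs. Each leg first has one customer who surely buys at fare $1$ if offered. Then there is one period for each map $\chi:\mathcal L\to\{1,\dots,K\}$, with one itinerary of fare $K$ on each leg. If $\chi$ is constant on the offered legs, then each offered itinerary sells with probability $K^{-n}$. Otherwise, nothing sells. This model is substitutable.

If the set $A$ of legs is unsold after the first phase, then the remaining expected revenue is at most $K\,\mathbb E\max_k|A\cap\chi^{-1}(k)|$ for a uniformly random $\chi$. The $K$ counts have mean $|A|/K$ and their variances sum to at most $n$. So this revenue is at most $|A|+K\sqrt n$, and $V\le n+K\sqrt n$.

On the other hand, offer each early itinerary with probability $1-2/K$, and later offer $\chi^{-1}(k)$ for a uniformly random $k$. This plan is reproducible and earns $n(2-2/K)$. Letting $K\to\infty$ completes the proof. □

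# 5 Conclusions

Under logit choice with disjoint consideration sets and no group reservations, we showed that the AP bound has a strictly better worst case than LvR decomposition and the deterministic linear program. This holds on parallel flights and, in the limit, on diffuse networks with itineraries of any given length. The guarantees are uniform over capacities, and they matter most when some legs have few seats.

The exact worst-case ratio on parallel flights remains open and lies between $5/4$ and $5/3$. We prove no improved ratio for connecting networks that are not diffuse. Our policies are built from a linear program, so the results do not give a guarantee for the policy that acts greedily on the single-leg value functions.

# References

Alaei, S. (2014), 'Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers', *SIAM Journal on Computing* **43**(2), 930–972.

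Braverman, M., Derakhshan, M. and Molina Lovett, A. (2022), Max-weight online stochastic matching: Improved approximations against the online benchmark, *ACM Conference on Economics and Computation*.

Braverman, M., Derakhshan, M., Pollner, T., Saberi, A. and Wajc, D. (2025), New philosopher inequalities for online Bayesian matching, via pivotal sampling, *ACM-SIAM Symposium on Discrete Algorithms*; arXiv:2407.15285.

Gallego, G., Li, A., Truong, V.-A. and Wang, X. (2015a), Online resource allocation with customer choice, arXiv:1511.01837.

Gallego, G., Ratliff, R. and Shebalov, S. (2015b), 'A general attraction model and sales-based linear program for network revenue management under customer choice', *Operations Research* **63**(1), 212–232.

Kunnumkal, S. and Talluri, K. (2019a), 'A strong Lagrangian relaxation for general discrete-choice network revenue management', *Computational Optimization and Applications* **73**, 275–310.

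Kunnumkal, S. and Talluri, K. (2019b), 'Choice network revenue management based on new tractable approximations', *Transportation Science* **53**(6).

Kunnumkal, S. and Topaloglu, H. (2010), 'A new dynamic programming decomposition method for the network revenue management problem with customer choice behavior', *Production and Operations Management* **19**(5), 575–590.

Li, G., Wang, Z. and Zhang, J. (2026), Constant regret in network revenue management with multinomial logit choice, arXiv:2612.29836.

Liu, Q. and van Ryzin, G. (2008), 'On the choice-based linear programming model for network revenue management', *Manufacturing & Service Operations Management* **10**(2), 288–310.

Ma, W., MacRury, C. and Nuti, P. (2024), Online matching and contention resolution for edge arrivals with vanishing probabilities, *ACM Conference on Economics and Computation*.

Ma, W., MacRury, C. and Zhang, J. (2024), Online contention resolution schemes for network revenue management and combinatorial auctions, arXiv:2403.05378.

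Ma, W., Simchi-Levi, D. and Zhao, J. (2021), 'Dynamic pricing (and assortment) under a static calendar', *Management Science* **67**(4); arXiv:1811.01077.

Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* **68**(3), 834–855.

Meissner, J. and Strauss, A. (2012), 'Network revenue management with inventory-sensitive bid prices and customer choice', *European Journal of Operational Research* **216**(2), 459–468.

Papadimitriou, C., Pollner, T., Saberi, A. and Wajc, D. (2021), Online stochastic max-weight bipartite matching: Beyond prophet inequalities, *ACM Conference on Economics and Computation*.

Sun, E., Tang, Z. G. and Wang, Y. (2025), Combinatorial philosopher inequalities, arXiv:2510.10039.

Zhang, D. and Adelman, D. (2009), 'An approximate dynamic programming approach to network revenue management with customer choice', *Transportation Science* **43**(3), 381–394.
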